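# A Short Proof of the Best–Hlouskova Theorems on Portfolio Optimization with Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best and Hlouskova (2005) showed that a $3n$-dimensional portfolio problem with transaction costs can be solved through $n$-dimensional subproblems. Their main theorem turns a solution of a subproblem into an optimality test for the full problem. Their second theorem states that the resulting algorithm stops after finitely many subproblems if its iterates are nondegenerate. We give a short proof of both. As in the original, the constraints are linear, the target lies strictly between finite bounds, the objective is convex, and the costs are separable, convex, and nondecreasing. We require the functions to be differentiable once rather than twice. One substitution of multipliers proves the optimality test, and the same substitution, applied twice at one point, proves strict descent. None of the five original lemmas is needed, and no subdifferential calculus is used.

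*Key words:* convex programming; portfolio optimization; transaction costs; active set methods

## 1. Introduction

An investor who rebalances a portfolio pays for each purchase and each sale. The cost of changing a holding therefore typically has a kink at the current, or target, value. Separate variables for purchases and sales remove the kinks, but they turn a problem in $n$ variables into one in $3n$.

Best and Hlouskova (2005) avoid the extra variables. They specify which assets may be bought and which may be sold, solve the resulting smooth $n$-dimensional subproblem, and then revise the specification. Their Theorem 2.1 gives a test for whether a subproblem has solved the full problem. Their Theorem 3.1 shows that the revisions come to an end when the iterates are nondegenerate. The proofs rest on five lemmas and a corollary.

Best and Hlouskova (2007) extend the approach to costs given by several functions, depending on the size of the trade. Potaptchik (2006) treats convex costs with finitely many kinks, derives optimality conditions from subdifferentials, and develops an active set method; see also Potaptchik et al. (2008). Zhou (2006) studies the handling of degenerate iterates.

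In this paper we prove both theorems of Best and Hlouskova (2005) in full, under slightly weaker smoothness assumptions. The idea is that a subproblem already contains the multipliers we need. If asset $i$ may be bought, its lower bound in the subproblem *is* the constraint that the purchase be nonnegative, so the multiplier of that bound carries over with its sign. The same holds for sales. This proves the optimality test. It also proves descent: if permitting a trade brought no improvement, the multiplier of that trade would be both negative and nonnegative at one point.

The theorems and the algorithm are due to Best and Hlouskova, as is the plan of comparing the Karush-Kuhn-Tucker (KKT) conditions of the two problems. Uniqueness of multipliers under linear independence, and the deduction of finiteness from strict descent, are textbook arguments (Nocedal and Wright 2006). Adding the multipliers of the two halves of a split variable is also a familiar device; see cvxcla (2026) for a recent use. Our contribution is the shorter route from these ingredients to the two theorems.

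A prime denotes a transpose, $\nabla_i h$ is the $i$th partial derivative of $h$, and maxima and inequalities of vectors are componentwise. The holdings $x\in\mathbb R^n$ have expected utility $-f(x)$ and must lie in

$$S=\{x\mid Ax\le b,\ d\le x\le e\},$$

where $A$ is an $m\times n$ matrix, $b\in\mathbb R^m$, and $d,e\in\mathbb R^n$. The target is $\hat x\in\mathbb R^n$.

The only optimization result we quote is the KKT theorem for linear constraints (Mangasarian 1969), which the original proof also uses:

*Let a differentiable convex function $h$ be minimized subject to finitely many linear equations and linear "$\le$" inequalities. A feasible point is optimal if and only if $-\nabla h$ at that point is a linear combination of the gradients of the active constraints, with nonnegative coefficients for the inequalities.*

The coefficients are the multipliers, and inactive constraints have multiplier zero.

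Section 2 proves the optimality test and §3 proves termination. Section 4 compares the argument with earlier ones, and §5 concludes.

## 2. Reduction to $n$ Dimensions

Let $r$ and $s$ be the $n$-vectors of purchases and sales. The model problem is

$$
\begin{aligned}
\text{minimize:}\quad & G(x,r,s)=f(x)+p(r)+q(s)\\
\text{subject to:}\quad & x-r+s=\hat x,\quad Ax\le b,\quad d\le x\le e,\quad r\ge0,\quad s\ge0.
\end{aligned}
\tag{2.1}
$$

**Assumption 2.1.** $d<\hat x<e$.

**Assumption 2.2.**

(i) $p(r)=\sum_i p_i(r_i)$ and $q(s)=\sum_i q_i(s_i)$, where each $p_i$ and $q_i$ is nondecreasing on $[0,\infty)$.

(ii) The functions $f$, $p_i$, and $q_i$ are convex and differentiable.

It suffices that $f$ be defined on an open convex set containing $S$, which covers the power utility. A cost given only on $[0,\infty)$ may be extended to the left by its tangent at $0$.

**Definition 2.1.** For $x\in\mathbb R^n$, put

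$$x^+=\max(x-\hat x,0),\quad x^-=\max(\hat x-x,0),\quad X(x)=(x,x^+,x^-),\quad I(x)=\{i\mid x_i=\hat x_i\}.$$

A feasible point of (2.1) is *proper* if $r_is_i=0$ for all $i$. Thus $X(x)$ is feasible and proper whenever $x\in S$.

**Definition 2.2.** A *pattern* is a pair $J=(J^+,J^-)$ of disjoint subsets of $\{1,\dots,n\}$, listing the assets that may be bought and those that may be sold. Its bounds and objective are

$$
(\tilde d_i,\tilde e_i)=
\begin{cases}
(\hat x_i,e_i), & i\in J^+,\\
(d_i,\hat x_i), & i\in J^-,\\
(\hat x_i,\hat x_i), & \text{otherwise},
\end{cases}
\qquad
F_J(x)=f(x)+\sum_{i\in J^+}p_i(x_i-\hat x_i)+\sum_{i\in J^-}q_i(\hat x_i-x_i),
$$

and its subproblem is

$$\mathrm{SUB}(J):\quad \min\{F_J(x)\mid Ax\le b,\ \tilde d\le x\le\tilde e\}.$$

These are exactly the subproblems $\mathrm{SUB}(\tilde d,\tilde e)$ of Best and Hlouskova. On the feasible region of $\mathrm{SUB}(J)$,

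$$
x_i^+=\begin{cases}x_i-\tilde d_i, & i\in J^+,\\ 0, & i\notin J^+,\end{cases}
\qquad
x_i^-=\begin{cases}\tilde e_i-x_i, & i\in J^-,\\ 0, & i\notin J^-.\end{cases}
\tag{2.2}
$$

Hence, on that region, the two objectives differ by a constant:

$$G(X(x))=F_J(x)+\sum_{i\notin J^+}p_i(0)+\sum_{i\notin J^-}q_i(0).\tag{2.3}$$

In (2.1), attach multipliers $z,u,\alpha,\beta,v,w$ to the constraints $x-r+s=\hat x$, $Ax\le b$, $x\le e$, $x\ge d$, $r\ge0$, $s\ge0$, respectively. For $x\in S$, the KKT conditions at $X(x)$ are

$$z=-\nabla f(x)-A'u-\alpha+\beta,\qquad v=\nabla p(x^+)-z,\qquad w=\nabla q(x^-)+z,\tag{2.4}$$

$$u_l(b-Ax)_l=\alpha_i(e_i-x_i)=\beta_i(x_i-d_i)=v_ix_i^+=w_ix_i^-=0\quad\text{for all }l,i,\tag{2.5}$$

$$u,\ \alpha,\ \beta,\ v,\ w\ge0.\tag{2.6}$$

The following is Theorem 2.1 of Best and Hlouskova (2005), with one sharpening. Their statement leaves the signs of $v_i$ and $w_i$ open for every $i\in I(x)$. Ours leaves them open only for trades that the pattern forbids.

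**Theorem 2.1.** *Let $x$ be an optimal solution of $\mathrm{SUB}(J)$.*

(a) *Suppose Assumptions 2.1 and 2.2 hold, and let $u$ be any multiplier vector for $Ax\le b$ in $\mathrm{SUB}(J)$ at $x$. Then $X(x)$ is feasible for (2.1), and there are $z,\alpha,\beta,v,w$ that together with $u$ satisfy (2.4)–(2.6), except that $v_i$ may be negative for $i\in I(x)\setminus J^+$ and $w_i$ may be negative for $i\in I(x)\setminus J^-$. For all $i\in I(x)$,*

$$v_i=\nabla_ip(0)+(\nabla f(x)+A'u)_i,\qquad w_i=\nabla_iq(0)-(\nabla f(x)+A'u)_i.\tag{2.7}$$

*If these numbers are all nonnegative, then $X(x)$ is a proper optimal solution of (2.1).*

(b) *Suppose only that Assumption 2.2(i) holds. Then $X(x)$ is a proper optimal solution of (2.1) with the bounds $d,e$ replaced by $\tilde d,\tilde e$.*

**Proof.** (a) Since $d\le\tilde d$ and $\tilde e\le e$, we have $x\in S$, so $X(x)$ is feasible and proper. Let $\tilde\alpha,\tilde\beta\ge0$ be the multipliers of the bounds that accompany $u\ge0$ in $\mathrm{SUB}(J)$. Thus

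$$\nabla F_J(x)+A'u+\tilde\alpha-\tilde\beta=0,\qquad u_l(b-Ax)_l=\tilde\alpha_i(\tilde e_i-x_i)=\tilde\beta_i(x_i-\tilde d_i)=0.\tag{2.8}$$

Keep the multipliers of the bounds that also belong to (2.1). That is, put $\alpha_i=\tilde\alpha_i$ for $i\in J^+$ and $\beta_i=\tilde\beta_i$ for $i\in J^-$, and set all other components of $\alpha$ and $\beta$ to zero. Then $u,\alpha,\beta$ satisfy their parts of (2.5) and (2.6).

Now *define* $z,v,w$ by (2.4). The first equation of (2.8) gives

$$
\begin{aligned}
v_i&=\nabla_iF_J(x)+(A'u)_i+\tilde\alpha_i=\tilde\beta_i\ge0, && i\in J^+,\\
w_i&=-\nabla_iF_J(x)-(A'u)_i+\tilde\beta_i=\tilde\alpha_i\ge0, && i\in J^-.
\end{aligned}
\tag{2.9}
$$

By (2.2), (2.8), and (2.9), $v_ix_i^+=w_ix_i^-=0$ for every $i$. This completes (2.5).

If $i\notin I(x)$, then $x_i^+$ or $x_i^-$ is positive, so one of $v_i,w_i$ is zero. The other is nonnegative, because the costs are nondecreasing and therefore

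$$v+w=\nabla p(x^+)+\nabla q(x^-)\ge0.\tag{2.10}$$

Together with (2.9), this gives all the asserted signs.

If $i\in I(x)$, then $d_i<x_i<e_i$, so $\alpha_i=\beta_i=0$ and (2.4) reduces to (2.7). When the numbers (2.7) are nonnegative, all of (2.4)–(2.6) hold, and $X(x)$ is optimal.

(b) The point $X(x)$ is feasible and proper for the modified problem. Let $(y,r,s)$ be any feasible point of that problem. Then $y$ is feasible for $\mathrm{SUB}(J)$. Also, $r-s=y-\hat x$ and $r,s\ge0$ imply $r\ge y^+$ and $s\ge y^-$. Monotonicity of the costs and (2.3) give

$$G(y,r,s)\ge G(X(y))\ge G(X(x)).\qquad\square$$

## 3. The Solution Algorithm

For $x\in S$, let $J(x)$ be the pattern with $J^+(x)=\{i\mid x_i>\hat x_i\}$ and $J^-(x)=\{i\mid x_i<\hat x_i\}$. After solving a subproblem, the algorithm takes the pattern of the solution and permits one further trade.

**Algorithm** (Best and Hlouskova 2005).

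*Initialization.* Choose $x^0\in S$, and set $J_0=J(x^0)$ and $j=0$.

*Step 1: Subproblem.* Find an optimal solution $x^{j+1}$ of $\mathrm{SUB}(J_j)$ and a multiplier vector $u^{j+1}$ for $Ax\le b$.

*Step 2: Test and update.* For $i\in I(x^{j+1})$, compute $v_i$ and $w_i$ from (2.7), using $x^{j+1}$ and $u^{j+1}$. If none is negative, stop and return $X(x^{j+1})$. Otherwise select a negative one. Form $J_{j+1}$ from $J(x^{j+1})$ by adding $k$ to the first set if $v_k$ was selected, or to the second set if $w_k$ was selected. Increase $j$ by one and go to Step 1.

**Remark 3.1.** Best and Hlouskova select the most negative multiplier. Their update keeps the bounds of the assets that are off target, fixes the assets that are on target, and releases asset $k$ in the selected direction. This is the update above. Our proof allows any negative multiplier to be selected.

**Definition 3.1.** A feasible point of (2.1) is *nondegenerate* if the constraints active there, including the equations, have linearly independent gradients.

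**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $S\ne\varnothing$. Start the algorithm at any $x^0\in S$, and suppose that each point $X(x^j)$, $j\ge1$, that it produces is nondegenerate. Then*

$$G(X(x^{j+1}))<G(X(x^j))\tag{3.1}$$

*for every $j\ge1$ for which $x^{j+1}$ is produced. The algorithm stops after at most $3^n$ subproblems and returns a proper optimal solution of (2.1).*

**Proof.** By construction, $x^j$ is feasible for $\mathrm{SUB}(J_j)$. The feasible region is compact and the objective is continuous, so an optimal solution exists, and the KKT theorem supplies multipliers. Thus Step 1 can be carried out, and (2.3) gives $G(X(x^{j+1}))\le G(X(x^j))$.

Suppose equality holds for some $j\ge1$. Then $x^j$ is optimal for both $\mathrm{SUB}(J_{j-1})$ and $\mathrm{SUB}(J_j)$. Apply Theorem 2.1(a) at $x^j$ to each, using $u^j$ for the first and any multiplier vector for the second. By (2.4) and (2.5), each application writes $-\nabla G(X(x^j))$ as a linear combination of the gradients of the constraints active at $X(x^j)$. These gradients are independent, so the two sets of multipliers coincide. But the multiplier selected in forming $J_j$ is negative in the first set. It is nonnegative in the second, because $J_j$ permits the corresponding trade. This contradiction proves (3.1).

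By (2.3), the value $G(X(x^{j+1}))$ is determined by the pattern $J_j$. Hence, by (3.1), none of the $3^n$ patterns occurs twice, and the algorithm stops. Its output is a proper optimal solution by Theorem 2.1(a). $\square$

**Remark 3.2.** As in the original theorem, a step means the exact solution of one subproblem.

Degeneracy is a known difficulty for this method (Zhou 2006). The next example shows that the nondegeneracy hypothesis, which is the one made by Best and Hlouskova, cannot be omitted.

**Example 3.1.** Let $n=2$, $\hat x=x^0=0$, $e=-d=(1,1)'$, $p=q=0$, and $f(x)=-x_1-2x_2$, with the single general constraint $x_1+x_2\le0$. A purchase alone is infeasible, and a sale alone increases $f$. So $0$ is the unique solution of every subproblem that permits at most one trade, and every iterate equals $0$. However, $(-1,1)'$ is feasible with value $-1$, so $X(0)$ is not optimal and the test in Step 2 never succeeds. The point $X(0)\in\mathbb R^6$ has seven active constraints and is degenerate.

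## 4. Comparison with Earlier Proofs

Table 4.1 lists the auxiliary results of Best and Hlouskova (2005), in their numbering, and what takes their place.

**Table 4.1. Steps of the Original Proof and Their Replacements**

| Original step | Replacement |
|---|---|
| Lemmas 2.1 and 2.2, Corollary 2.1: an exchange argument and a characterization of proper points | The inequalities $r\ge y^+$ and $s\ge y^-$ |
| Lemma 2.3: passage to a second subproblem with all on-target assets fixed | Not needed; the given subproblem is used |
| Lemma 2.4: nine case formulas for $z,v,w$ | The equations (2.4) read as definitions, with signs from (2.9) and (2.10) |
| Lemma A.1: completion of a basis, matrix inversion, a feasible direction, and a second-order Taylor expansion | A second application of Theorem 2.1(a) |

The second and fourth savings are connected. Fixing every on-target asset discards the signs (2.9) for those assets, and descent must then be proved separately. Keeping the given subproblem retains those signs, and descent follows from them. This is also why second derivatives are no longer needed.

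The subdifferential approach of Potaptchik (2006) covers a wider class of costs, which we do not treat. Deriving the present theorems in that way requires the subdifferential of the kinked cost and a sum rule. One must then still convert subgradients into multipliers for (2.1), since Theorem 2.1(a) describes those multipliers even at points that are not optimal, and one must still prove descent. Here the conversion is made directly from the smooth subproblem, and it delivers both results.

## 5. Conclusion

We have proved the optimality test of Best and Hlouskova under Assumptions 2.1 and 2.2, and the finite termination of their algorithm under their additional hypothesis of nondegenerate iterates. Both results come from (2.9): the multiplier of a permitted trade is the multiplier of a bound in the subproblem, and is therefore nonnegative.
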